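# The Universal Weight Subspace up to Neuron Permutations

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the weight subspace that networks can be made to share by relabelling their neurons obeys a rate–distortion law. Fix an architecture of width $n$ and the singular values of its layers. The worst-case error of the best shared subspace with $m$ directions per mode equals an explicit water-filling function at rate $\log m+O(\log\log n)$, up to a factor $1+o(1)$. A subspace of step functions that depends only on $n$ and $m$ attains this error. A subspace fitted to the models does no better in the worst case, once there are $m\,\mathrm{polylog}(n)$ models. For independent random models the rate is $\log n$ instead, and about $\log^2 n$ directions attain it. Alignment alone can therefore produce a sharp elbow in the scree plot of unrelated models.

| Models | Relabelling | Variance missed by $m$ shared directions |
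|---|---|---|
| independent, random | none | $1-o(1)$ |
| independent, random | optimal | $n^{-2/r}+o(1)$, as soon as $m\ge r$ |
| worst case | optimal | $(1+o(1))\,(m\log^{O(1)}n)^{-2/r}$ |

*Table 1: The results for one layer with $r$ equal nonzero singular values, in the ranges of Theorems 3.6 and 4.3.*

## 1 Introduction

We determine how much of a universal weight subspace follows from neuron symmetry alone. Kaushik et al. (2025) stack the weights of many networks, decompose the stack mode by mode, and report that a few shared directions explain most of the variance. Their algorithm takes *aligned* tensors as input. However, hidden neurons can be relabelled without changing a network's function, so independently initialized networks have no preferred alignment. If every model is aligned as favourably as possible, how small a subspace can they be made to share?

Earlier work treats neighbouring problems. Ferbach et al. (2024) match two networks whose neurons are drawn from a common distribution. Regularity lemmas cluster the rows of a single matrix, and determine the logarithm of the number of clusters up to a constant factor (Frieze and Kannan, 1999; Conlon and Fox, 2012; Jain et al., 2022). Neither line of work limits what a general subspace can do when it is optimized together with the permutations of many models.

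The answer is governed by a determinant. Take $r$ orthonormal vectors, permute their coordinates, and form the Gram matrix of their residuals from an $m$-dimensional subspace. Up to factors polynomial in $r\log n$, this matrix can be pushed below any target $M\preceq I$ of determinant $m^{-2}$. For the hardest vectors, no smaller determinant is possible.

Section 2 defines the aligned loss and the data-free subspace. Section 3 states the main theorems, Section 4 gives applications, and Section 5 discusses them. Proofs are in Appendices A and B, and related work and limitations are in Appendix C. Our contributions are: (1) matching bounds on the worst-case aligned loss of multilayer networks, for every spectrum; (2) a lower bound valid for arbitrary subspaces, offsets and permutations fitted to the models; and (3) the asymptotic value of the aligned loss for independent random models.

## 2 Aligned Subspace Analysis

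**Analysis methodology.** Throughout, $n\ge16$, logarithms are natural, and $\Lambda=\log n$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius norm.

A *model* consists of $L$ matrices $W_1,\dots,W_L\in\mathbb R^{n\times n}$. Each matrix has a row mode and a column mode, attached to two different *neuron groups*. A *relabelling* chooses one permutation per group and applies it to every mode attached to that group. In a multilayer perceptron the groups are the hidden layers, so the rows of $W_\ell$ and the columns of $W_{\ell+1}$ move together. Like Kaushik et al., we omit the input and output layers. One or both modes of each matrix are designated as *decomposed*, corresponding to their higher-order SVD (HOSVD) of order one or two.

**Definition 2.1 (Aligned loss).** For $T$ models $(W_{t,\ell})$, let
$$
\mathcal L_m=\min\ \frac1T\sum_{t=1}^T\sum_{\ell=1}^L\big\|(W'_{t,\ell}-\mu_\ell)-P_\ell(W'_{t,\ell}-\mu_\ell)Q_\ell\big\|^2 .
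$$
The minimum is over a relabelling $W'_t$ of each model, offsets $\mu_\ell\in\mathbb R^{n\times n}$, and orthogonal projectors $P_\ell,Q_\ell$. The projectors have rank at most $m$ on decomposed modes and equal $I$ on the others.

The zero-centered shared HOSVD with ranks at most $m$, run after any relabelling, gives a feasible point. Lower bounds on $\mathcal L_m$ therefore apply to it.

Our upper bounds use zero offsets and the following subspace. Its interval lengths are the generating partition of Jones and Carlsson (2019).

> **Algorithm 1: The staircase subspace $\mathcal S_m$** (for $\Lambda\le m\le n$)
>
> 1. Set $k=\lfloor m/\Lambda\rfloor$.
> 2. While $n'>0$ coordinates remain, cut off the next $\lceil n'/k\rceil$ of them as an interval.
> 3. Return the space of vectors that are constant on each interval.

After $m$ cuts, fewer than $ne^{-m/k}\le1$ coordinates remain, so $\dim\mathcal S_m\le m$. Moreover:

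**(S)** *If a matrix with $n$ rows has at most $\lfloor m/\Lambda\rfloor$ distinct rows, some row permutation places all its columns in $\mathcal S_m$.*

Indeed, when $n'$ rows remain unplaced, at least $\lceil n'/k\rceil$ of them are equal, and these fill the next interval.

## 3 Worst-Case Analysis of Shared-Subspace Approximation

**Setup.** A *frame* is a matrix $F$ with orthonormal columns. Its *residual matrix* for a subspace $U$ with projector $P_U$ is
$$M_U(F)=F^\top(I-P_U)F .$$
We have $0\preceq M_U(F)\preceq I$, and
$$M_U(F)\preceq(F-\hat F)^\top(F-\hat F)\quad\text{whenever the columns of }\hat F\text{ lie in }U.\tag{1}$$
Permutations $\pi$ act on rows. Columns of a matrix in the orthogonal group $O(K)$, $K\le n$, are padded with zeros to length $n$. A model has *spectrum* $\lambda$ if the squared singular values of $W_\ell$ are $\lambda_{\ell,1}\ge\dots\ge\lambda_{\ell,n}$.

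**Definition 3.1 (Distortion function).** For $R\ge0$, let
$$
D(R)=\min\sum_{\ell,j}\lambda_{\ell,j}\Big(1-\prod_{p}\big(1-e^{-2R_{p,j}}\big)\Big),
$$
where the product runs over the decomposed modes $p$ of $W_\ell$. The minimum is over rates $R_{p,j}\ge0$ such that, in each neuron group, the sum over its decomposed modes $p$ and all $j$ is at most $R$.

For one matrix with one decomposed mode this is Gaussian reverse water-filling (Cover and Thomas, 2006):
$$D(R)=\sum_j\min(\lambda_j,\theta),\qquad R=\tfrac12\sum_j\log_+(\lambda_j/\theta).\tag{2}$$

Three lemmas lead to the main results. The first clusters neurons. The second limits one subspace fixed in advance, and the third reduces fitted subspaces to that case.

**Lemma 3.2 (Quantization).** Let $X\in\mathbb R^d$ be random with $|X|\le1$. Let $0\prec M\preceq I$ have determinant $e^{-2R}$, and let $0<\delta\le\frac12$. There is a set $\mathcal C$ of at most $C(R+\log\frac1\delta)^3e^R$ points, with $C$ absolute, such that
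$$\mathbb E\min_{c\in\mathcal C}|X-c|^2\le\mathbb E\,X^\top MX+\delta .$$

**Lemma 3.3 (One fixed subspace).** There is an absolute $C_0$ with the following property. Let $r,s\ge1$ and $4sr\Lambda\le K\le n$. Fix $E\subset\mathbb R^n$ with $\dim E\le s$, and let $O$ be Haar in $O(K)$. With probability at least $1-e^{-2K}$, every frame $F$ of $r$ columns of $O$ and every permutation $\pi$ of $[n]$ satisfy
$$\det M_E(\pi F)>(C_0Kr^3)^{-2}.$$

**Lemma 3.4 (Compression).** Let $\dim U\le m$ and $R\ge0$. Suppose finitely many $n\times r$ frames $F_t$ satisfy $\det M_U(F_t)\le e^{-2R}$. Then at most $m\log(1+nre^{2R})$ of them span a subspace $E$ with $\det M_E(F_t)\le e^{-2(R-1)}$ for all $t$.

**Theorem 3.5 (Determinant law).** There is an absolute $C_1$ such that, for $1\le m,r\le n$:

(a) Let $0\prec M\preceq I_r$ with $\det M\ge(C_1r^2\Lambda^4/m)^2$. Every $n\times r$ frame $F$ has a permutation $\pi$ with $M_{\mathcal S_m}(\pi F)\preceq M$.

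(b) Let $C_1mr^2\Lambda^2\le K\le n$ and $T\le e^K$. Let $O_1,\dots,O_T$ be independent and Haar in $O(K)$. With probability at least $1-e^{-K}$, the following holds for every $U$ of dimension at most $m$. All but at most $C_1m\Lambda^2$ indices $t$ satisfy
$$\det M_U(\pi F)\ge(C_1Kr^3)^{-2}$$
for every $\pi$ and every frame $F$ of at most $r$ columns of $O_t$.

With the smallest allowed $K$, both thresholds are $m^{-2}$ up to powers of $r\Lambda$. The determinant acts as a budget that a neuron group divides among its singular vectors. This gives the main theorem, which has no rank restriction.

**Theorem 3.6 (Worst-case aligned loss).** There is $C$ depending only on $L$ such that, for every spectrum $\lambda$ and $\Lambda^C\le m\le n/\Lambda^C$:

(a) Every model with spectrum $\lambda$ has a relabelling whose loss, with zero offsets and $\mathcal S_m$ on every decomposed mode, is at most
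$$(1+2/n)\,D(\log m-C\log\Lambda).$$

(b) For every $T\ge m\Lambda^C$ there are $T$ models with spectrum $\lambda$ for which
$$\mathcal L_m\ge(1-C/\Lambda)\,D(\log m+C\log\Lambda).$$

The errors are multiplicative, so the theorem remains informative when $D$ is tiny. For polylogarithmic rank $r$, the condition on $T$ is optimal up to logarithms, because any $\lfloor m/r\rfloor$ models have $\mathcal L_m=0$.

## 4 Results across Spectra, Norms, and Random Models

In this section there is one matrix with $\|W\|=1$, and only its row mode is decomposed.

**Low-rank and heavy-tailed spectra.** For $r$ equal nonzero singular values, (2) gives $D(R)=e^{-2R/r}$. This is the last row of Table 1. A single model needs $r$ directions, whereas guaranteeing a fixed share of the variance to all models needs exponentially many.

Kaushik et al. score layers by the exponent $\alpha$ of their eigenvalue density, favouring $2\le\alpha\le6$. That exponent corresponds to $\lambda_j\propto j^{-\beta}$ with $\beta=1/(\alpha-1)$.

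**Corollary 4.1 (Threshold at $\alpha=2$).** Fix $\alpha>1$ and $0<\gamma<1$. Take this spectrum, $m=\lfloor n^\gamma\rfloor$ and $T\ge n$. As $n\to\infty$, the worst-case value of $\mathcal L_m$ tends to $1$ if $\alpha\ge2$. If $\alpha<2$, it is asymptotic to
$$\frac{\beta}{(\beta-1)\zeta(\beta)}\Big(\frac{2\log m}{\beta}\Big)^{1-\beta}.$$

Thus exact power laws in the favoured range guarantee no shared variance in the limit.

**Operator norm.** Let $m^*(n,\varepsilon)$ be the least dimension of a subspace $U$ such that every $W$ with $\|W\|=1$ has a permutation with $\|(I-P_U)\pi W\|_{\rm op}\le\varepsilon$.

**Corollary 4.2 (Universal dimension).** Uniformly for $0<\varepsilon\le\frac12$,
$$\log m^*(n,\varepsilon)=\min\Big\{\frac1{2e\varepsilon^2},\ \log n\Big\}+O(\log\log n).$$

**Independent random models.** Generic singular vectors are much easier to align than the worst ones.

**Theorem 4.3 (An elbow from alignment alone).** Let $W_t=O_t\,\mathrm{diag}(\sqrt\lambda)\,\tilde O_t^\top$, with all $O_t,\tilde O_t$ independent and Haar in $O(n)$. There is an absolute $C$ such that, if $\min\{\operatorname{rank}W_t,\lceil\Lambda^2\rceil\}\le m\le n/\Lambda^C$ and $T\ge m\Lambda^C$, then
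$$\big|\mathbb E\,\mathcal L_m-D(\log n)\big|\le C\,\frac{\log\log n}{\log n}.$$

The first $\lceil\Lambda^2\rceil$ directions therefore explain $1-D(\log n)+o(1)$ of the variance. Increasing $m$ to $n/\Lambda^C$ adds only $o(1)$.

Without alignment there is no such elbow. The matrix $\hat\Sigma=\frac1T\sum_tW_tW_t^\top$ satisfies $\mathbb E\|\hat\Sigma-I/n\|^2\le1/T$. Its top $m$ eigenvalues thus have expected sum at most $m/n+\sqrt{m/T}=o(1)$.

## 5 Discussion

Kaushik et al. ask whether a universal subspace can be found without large amounts of data. For guarantees based on layer spectra and permutation symmetry, Theorem 3.6 shows that no data are needed, but that accuracy improves only through $\log m$. It also identifies the role of the architecture: modes attached to the same neuron group compete for one budget.

The results give two reference values for experiments that align their models. Error at the level $D(\log m)$ is available to every collection. In the setting of Section 4, error at the level $D(\log n)$ is available to independent random models, with very few directions. An aligned scree plot is evidence of learned common structure only to the extent that it improves on such a random baseline.

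## Appendix A

The constant $C$ may change between occurrences. We use four standard facts.

- **Fischer.** The determinant of a positive semidefinite matrix is at most the product of the determinants of its diagonal blocks.
- **Horn.** For square matrices, $\|XYZ\|^2\le\sum_j\sigma_j(X)^2\sigma_j(Y)^2\sigma_j(Z)^2$, with singular values in decreasing order.
- **Sauer–Shelah.** As $y$ ranges over an $s$-dimensional subspace of $\mathbb R^n$, there are at most $(n+1)^s$ sets $\{i:y_i\ge1\}$.
- **Concentration.** For Haar $O\in O(k)$, $k\ge3$, fixed $Y$ and $u>0$, we have $\Pr(\langle O,Y\rangle>u\|Y\|)\le e^{-cku^2}$ with $c>0$ absolute. This follows from Meckes (2019, Theorem 5.17) on each component of $O(k)$, where the mean is zero.

### A.1 Upper bounds

**Proof of Lemma 3.2.** Put $A=I-M$ and $\tau=1+2R\ge1+\operatorname{tr}A$. Draw a codeword $g/z$, where $g\sim N(0,AM^{-1})$ and, independently, $z$ has density proportional to $1/z$ on
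$$J=\big[\,1/(4\sqrt\tau),\ 4e^R\sqrt{\tau/\delta}\,\big].$$
Fix $|x|\le1$. If $x^\top Ax\le\delta$, the codeword $0$ has error at most $x^\top Mx+\delta$. Otherwise $v=x^\top AMx$ lies in $[\delta e^{-2R},1]$, since $M\succeq e^{-2R}I$.

Call the codeword successful if $Y_z:=|zx-g|^2-z^2x^\top Mx\le0$. For fixed $z$, completing the square shows that $\mathbb Ee^{-Y_z/2}=e^{-R}$. It also shows that tilting by $e^{-Y_z/2}$ turns $g$ into $zAx+\xi$, with $\xi\sim N(0,A)$. Set
$$w=z\sqrt v,\qquad b=\langle Mx,\xi\rangle/\sqrt v,\qquad\rho=\sqrt{|\xi|^2+b^2}.$$
Under the tilted law $Y_z=\rho^2-(w+b)^2$. Hence
$$\Pr(Y_z\le0)\ge e^{-R-1}\Pr\big(\rho-b\le w\le\sqrt{\rho^2+2}-b\big).$$

Since $\mathbb Eb^2\le1$, we have $\rho^2\le2\tau$ with probability at least $\frac12$. In that case the interval for $w$ lies in $[0,4\sqrt\tau]$ and has length at least $1/(2\sqrt\tau)$. Its upper half corresponds to values $z\in J$ and has $dz/z$-measure at least $1/(16\tau)$. By Fubini, the success probability is at least
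$$p=\frac{e^{-R}}{32e\,\tau\log(16\tau e^R/\sqrt\delta)}.$$
Let $\mathcal C$ consist of $0$ and $\lceil p^{-1}\log\frac1\delta\rceil$ independent codewords. They all fail with probability at most $\delta$, and then the error is at most $1$. Every $x$ thus has expected error at most $x^\top Mx+\delta$. Average over $X$ and fix a suitable $\mathcal C$. ∎

For a partition $\mathcal Q$ of $[n]$, let $P_{\mathcal Q}$ project onto the vectors constant on its parts.

**Proof of Theorem 3.5(a).** Write $\det M=e^{-2R}$, so that $R\le\Lambda$. Let $f_i$ be the rows of $F$, and put $E_{\mathcal Q}=F^\top(I-P_{\mathcal Q})F$.

Let $Z\succeq0$ have trace one. Apply Lemma 3.2 to $X=Z^{1/2}f_i$ with $i$ uniform, using $M'=\frac r{r+1}M$ and $\delta=n^{-5}$. Note that $\det M'\ge e^{-2R-1}$. Grouping the rows by nearest codeword gives a partition into at most $N=C\Lambda^3e^R$ parts with
$$\operatorname{tr}(ZE_{\mathcal Q})\le\operatorname{tr}(ZM')+n^{-4}<\operatorname{tr}(ZM).$$
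The last step uses $M\succeq n^{-2}I$.

It follows that $M\in\operatorname{conv}\{E_{\mathcal Q}:|\mathcal Q|\le N\}+\{S:S\succeq0\}$. Otherwise a separating functional would be positive semidefinite and would contradict the display. Put $d=r(r+1)/2$. By Carathéodory's theorem, some convex combination $\bar E$ of $d+1$ matrices $E_{\mathcal Q_k}$ satisfies $\bar E\preceq M$.

Let $e_{ik}$ be row $i$ of $(I-P_{\mathcal Q_k})F$. The polytope
$$\Big\{x_{ik}\ge0:\ \sum_kx_{ik}=1\text{ for all }i,\quad\sum_{i,k}x_{ik}e_{ik}e_{ik}^\top=\bar E\Big\}$$
is nonempty and has $n+d$ equality constraints. A vertex has at most $n+d$ nonzero entries, so all but $d$ indices $i$ have some $x_{ik}=1$. For these, take row $i$ of $\hat F$ from $P_{\mathcal Q_k}F$. For the others, take $f_i$ itself.

Then $(F-\hat F)^\top(F-\hat F)\preceq\bar E\preceq M$. Also $\hat F$ has at most $(d+1)N+d\le m/\Lambda$ distinct rows if $C_1$ is large. Apply (S) and (1). ∎

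**Proof of Theorem 3.6(a).** Take optimal rates for $R=\log m-C\log\Lambda$, and write $R_p=\sum_jR_{p,j}$. For a layer $W=\sum_j\sqrt{\lambda_j}\,u_jv_j^\top$, put
$$A=\sum_ja_ju_ju_j^\top,\qquad B=\sum_jb_jv_jv_j^\top .$$
Here $a_j,b_j$ equal $1-e^{-2R_{p,j}}$ on a decomposed mode $p$, and $1$ otherwise.

Suppose the row mode $p$ is decomposed, and let $S\succeq0$ be nonzero. Apply Lemma 3.2 to a random row of $(S/\operatorname{tr}S)^{1/2}$, with $M=I-A$ and $\delta=n^{-4}$. This gives a partition into at most $C\Lambda^3e^{R_p}$ parts whose projector $P$ satisfies
$$\operatorname{tr}(PS)\ge\operatorname{tr}(AS)-n^{-3}\operatorname{tr}S .$$
The case $S=0$ is trivial. Choose $P$ in this way for $S=WBW^\top$. Then choose $Q$ likewise, with $B$ in place of $A$, for $S=W^\top PW$. Use $I$ on a mode that is not decomposed. We get
$$\|W-PWQ\|^2\le\sum_j\lambda_j(1-a_jb_j)+2n^{-3}\|W\|^2\le(1+2/n)\sum_j\lambda_j(1-a_jb_j),$$
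because $1-a_jb_j\ge n^{-2}$.

A group carries at most $L$ modes. The common refinement of its partitions therefore has at most $\Lambda^{O(L)}e^R\le m/\Lambda$ parts. By (S), one permutation moves all their step spaces into $\mathcal S_m$. Enlarging the subspaces cannot increase the loss. ∎

### A.2 The determinant lower bound

**Lemma A.1.** Let $F$ be a Haar $K\times r$ frame. Fix $E\subset\mathbb R^K$ with $\dim E\le s$, where $s\ge1$ and $K\ge s+r+2$. For every $\rho$,
$$\Pr\big(\det M_E(F)\le e^{-2\rho}\big)\le(eK)^{sr/2}e^{-\rho(K-s-r-1)}.$$

*Proof.* Enlarging $E$, assume $\dim E=s$. We use Wilks' classical factorization. The determinant is the product over $j$ of the squared distance from column $j$ to the span of $E$ and the earlier columns. Given those columns, this factor is $\mathrm{Beta}(a,b)$, with $a=(K-j+1-s)/2$ and $b=s/2$.

Put $h=(K-s-r-1)/2\le a-1$. The moment of order $-h$ of the factor is
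$$\frac{\Gamma(a+b)}{\Gamma(a)}\cdot\frac{\Gamma(a-h)}{\Gamma(a-h+b)}\le K^be^b,$$
since $-1\le(\log\Gamma)'(x)\le\log x$ for $x\ge1$. Multiply over $j$ and apply Markov's inequality. ∎

**Proof of Lemma 3.3.** A union bound over all $n^K$ placements of the nonzero rows would be too weak. We replace them by a smaller family.

Fix $F$ and $\pi$. Let $F_0$ be the unpadded frame and $M=M_E(\pi F)$, which is almost surely invertible. The matrix $Y=P_E\pi FM^{-1/2}$ has columns in $E$, and
$$\|\pi FM^{-1/2}-Y\|^2=r.$$
Define
$$\mathcal H=\big\{i:\max_j|Y_{ij}|\ge1/(r\sqrt K)\big\}.$$
The rows of $Y$ outside $\pi([K])$ have total squared norm at most $r$. Hence $|\mathcal H|\le K+Kr^3$.

For $k\le K$, put $\sigma(k)=\pi(k)$ if $\pi(k)\in\mathcal H$, and $\sigma(k)=*$ otherwise. With the convention $y_*=0$, let
$$E_\sigma=\{(y_{\sigma(k)})_{k\le K}:y\in E\}.$$
The rows of $Y$ in $\pi([K])\setminus\mathcal H$ have total squared norm at most $1/r$. So $F_0M^{-1/2}$ is within $\sqrt r+1/\sqrt r$ of a matrix with columns in $E_\sigma$. By (1),
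$$\operatorname{tr}\big(M^{-1/2}M_{E_\sigma}(F_0)M^{-1/2}\big)\le r(1+1/r)^2.$$
The AM–GM inequality now gives $\det M_{E_\sigma}(F_0)\le e^2\det M$.

The set $\mathcal H$ is a union of $2r$ sets $\{i:y_i\ge1\}$ with $y\in E$. It therefore lies in a deterministic family of size at most $(n+1)^{2rs}\le e^K$. Consequently $\sigma$ lies in a deterministic family of size at most $e^K(3Kr^3)^K$. There are at most $K^r\le e^K$ choices of columns.

Take $C_0=3e^{17}$ and $\rho=\log(3Kr^3)+16\le5\Lambda+16$. We have $(eK)^{sr/2}\le e^K$ and $(s+r+1)\rho\le3K\rho/(4\Lambda)\le10K$. By Lemma A.1, the failure probability is at most
$$e^{3K}(3Kr^3)^Ke^{-\rho K+10K}=e^{-3K}.\qquad∎$$

**Proof of Lemma 3.4.** Start with $E=\{0\}$. While some frame has $\det M_E(F_t)>e^{2-2R}$, add its columns to $E$. Let $\Phi$ concatenate the frames chosen in the first $q$ steps. Block Gram–Schmidt gives
$$\det\Phi^\top\Phi\ge e^{(2-2R)q}.$$
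In particular the columns of $\Phi$ are independent, and $q\le n$.

Put $\epsilon=e^{-2R}/r$ and $Z=\Phi^\top(I-P_U)\Phi+\epsilon I$. On the segment from $M_U(F_t)$ to $I$, choose $N_t$ with determinant $e^{-2R}$. Then $N_t\succeq e^{-2R}I$, so $M_U(F_t)+\epsilon I\preceq(1+1/r)N_t$. Fischer's inequality gives $\det Z\le e^{(1-2R)q}$.

The matrix $\Phi^\top P_U\Phi$ has rank at most $m$ and operator norm at most $q\le n$. Therefore
$$\det\Phi^\top\Phi\le\det(Z+\Phi^\top P_U\Phi)\le e^{(1-2R)q}(1+n/\epsilon)^m.$$
Comparing the two bounds gives $q\le m\log(1+nre^{2R})$. ∎

**Proof of Theorem 3.5(b).** Put
$$R=1+\log(C_0Kr^3),\qquad q=\lceil m\log(1+nre^{2R})\rceil\le Cm\Lambda,\qquad q'=\lceil q(\Lambda+4)\rceil.$$
For large $C_1$, Lemma 3.3 applies with $s=qr$. Say that $U$ *captures* $t$ if $\det M_U(\pi F)\le e^{-2R}$ for some $\pi$ and some frame $F$ of $r$ columns of $O_t$.

Suppose some $U$ captures $q+q'$ indices. By Lemma 3.4, permuted frames from at most $q$ of them span a space $E$ for which the conclusion of Lemma 3.3 fails at $q'$ other indices.

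The space $E$ is specified by at most $q$ triples, each consisting of an index, a choice of columns and the restriction of a permutation to $[K]$. The number of specifications is at most
$$(1+TK^rn^K)^q\le e^{qK(\Lambda+3)}.$$
For a fixed specification, $E$ is independent of the remaining $O_t$. The probability that some $q'$ of these fail is at most $T^{q'}e^{-2Kq'}\le e^{-Kq'}$. The total probability is thus at most $e^{-Kq}$.

Finally, $q+q'\le C_1m\Lambda^2$ and $e^R\le C_1Kr^3$ for large $C_1$. Frames with fewer columns are covered by Fischer's inequality, since residual matrices are at most $I$. ∎

### A.3 From frames to networks

**Proof of Theorem 3.6(b).** Constants now depend on $L$. By enlarging $C$ we may assume that $n$ is large. Set
$$r=2\lceil\Lambda^3\rceil,\qquad N=\lceil\Lambda\rceil,\qquad m'=L(m+rN),\qquad T_0=\lceil m'\Lambda^3\rceil,$$
$$K=\lceil C_1m'(Lr)^2\Lambda^2\rceil\le n/2,\qquad R=\log\big(C_1K(Lr)^3\big).$$
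Then $R\le\log m+C\log\Lambda$ and $T_0\le K$. The argument uses only $R\le2\Lambda$ and does not use $m\ge\Lambda^C$. It also works with $K=n$, a case needed for Theorem 4.3.

Let $\tau_\ell=\sum_{j>\lceil4\Lambda\rceil}\lambda_{\ell,j}$. In each layer, the products in Definition 3.1 lie in $[0,1]$ and sum to at most $2R\le4\Lambda$. This gives the first inequality below. The other two follow from monotonicity of the spectrum.
$$\sum_\ell\tau_\ell\le D(R),\qquad\lambda_{\ell,j}\le\frac{2\tau_\ell}j\ \ (j\ge r),\qquad\sum_{i\ge1}\lambda_{\ell,ir+1}\le\frac{2\tau_\ell}r.\tag{3}$$

*Step 1: the models.* For each model and group, draw an independent basis $\operatorname{diag}(O,O')$, with $O$ and $O'$ Haar in $O(K)$ and $O(n-K)$. The $i$-th mode of the group takes columns $(i-1)r+1,\dots,ir$ as its first $r$ singular vectors, followed by the other columns in order. Write each matrix as $W=H+G$, where the head $H$ holds the first $r$ singular components. Then $\|G\|^2\le\tau_\ell$.

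First consider $T_0$ models. With probability $1-O(1/n)$, two events hold. The first is Theorem 3.5(b), with parameters $m'$ and $Lr$, in every group. The second is that, for all $\ell$, all $t\ne t'$ and all permutations $\pi,\sigma$,
$$\langle G_{t,\ell},\pi G_{t',\ell}\sigma^\top\rangle\le C\sqrt{\Lambda\lambda_{\ell,r+1}\tau_\ell}\le C\tau_\ell/\Lambda.\tag{4}$$

To prove (4), note that $G_{t,\ell}$ is block diagonal. A block of size $k$ has the form $O\Xi$, where $O$ is Haar, $\Xi$ is independent of $O$, and $\|\Xi\|_{\rm op}^2\le\lambda_{\ell,r+1}$. It is paired with one of at most $n^{2k}$ ordered submatrices $Y$ of $G_{t',\ell}$. Apply concentration to $\langle O,Y\Xi^\top\rangle$ with $u=C\sqrt\Lambda$, and take a union bound over submatrices, blocks, layers and pairs of models.

Assume both events. Fix optimal relabellings and projectors, and let $W_t,H_t,G_t$ now denote the relabelled matrices.

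*Step 2: removing the offsets.* Fix a layer $\ell$, with loss $e_\ell$. Write $\Pi X=PXQ$ and $\Pi^\perp X=X-PXQ$. The optimal offset may be taken to be the mean $\mu=\bar H+\bar G$. By (4), $\|\bar G\|^2\le C\tau_\ell/\Lambda$.

Let $\tilde H$ be the average of $N$ heads drawn uniformly with replacement. Then
$$\mathbb E\|\Pi^\perp(\tilde H-\bar H)\|^2=\frac1{NT_0}\sum_t\|\Pi^\perp(H_t-\bar H)\|^2\le\frac{2(e_\ell+\tau_\ell)}N.$$
Fix a draw that meets this bound. It has rank at most $rN$.

For each group $v$, let $U_v$ be the sum, over its decomposed modes, of the fitted subspace and the corresponding column or row space of $\tilde H$. Then $\dim U_v\le m'$. Let $\Pi_*$ be the projection that uses $U_v$ on these modes. Its range contains both $\tilde H$ and the range of $\Pi$. Therefore
$$\frac1{T_0}\sum_t\|\Pi_*^\perp W_t\|^2\le e_\ell+\|\Pi_*^\perp\mu\|^2\le(1+C/\Lambda)e_\ell+C\tau_\ell/\Lambda.\tag{5}$$

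*Step 3: the heads.* By Theorem 3.5(b), all but a fraction $C/\Lambda$ of the models satisfy the determinant bound for every $U_v$. Fix such a model. Let $P,Q$ now be the projectors of $\Pi_*$.

For a decomposed mode $p$ in group $v$, let $F_p$ be its head frame. Write the eigenvalues of $M_{U_v}(F_p)$ as $e^{-2R_{p,j}}$, with $R_{p,1}\ge R_{p,2}\ge\cdots$, and set $R_{p,j}=0$ for $j>r$. The heads in a group use disjoint columns of one basis, so together they form a frame. Fischer's inequality gives $\sum_{p,j}R_{p,j}\le R$ in each group. These rates are thus feasible in Definition 3.1.

Write $H=FS\tilde F^\top$ for the singular value decomposition of a head. Then
$$\|PHQ\|=\big\|(F^\top PF)^{1/2}\,S\,(\tilde F^\top Q\tilde F)^{1/2}\big\|.$$
Horn's inequality yields
$$\sum_\ell\big(\|\Pi_*^\perp H_\ell\|^2+\|G_\ell\|^2\big)\ge D(R).\tag{6}$$

*Step 4: the tails.* Fix a layer. Transposing if necessary, assume its row mode is decomposed. Take at most $r$ left singular vectors $u_j$ with $j\le K$, and let $M$ be their residual matrix. Then
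$$\sum|Pu_j|^2=\operatorname{tr}(I-M)\le-\log\det M\le2R.$$
Apply this to consecutive blocks of $r$ indices, and use $\operatorname{tr}P\le m'$ for $j>K$. By (3), with $\lambda_{\ell,n+1}=0$,
$$\|PG\|^2\le4R\tau_\ell/r+m'\lambda_{\ell,K+1}\le C\tau_\ell/\Lambda^2.$$

Since $GH^\top=0$, we have $\langle H,PG\rangle=0$. Hence
$$|\langle PHQ,G\rangle|=|\langle H(I-Q),PG\rangle|\le\|\Pi_*^\perp H\|\,\|PG\|.$$
Expanding $\|W\|^2-\|PWQ\|^2$ gives
$$\|\Pi_*^\perp W\|^2\ge(1-1/\Lambda)\|\Pi_*^\perp H\|^2+\|G\|^2-(1+\Lambda)\|PG\|^2.$$
By (3) and (6), the sum over layers is at least $(1-C/\Lambda)D(R)$. Average over the models and compare with (5). Accounting for the failure probability in Step 1, we obtain
$$\mathbb E\,\mathcal L_m\ge(1-C/\Lambda)\,D(R).\tag{7}$$

For $T\ge m\Lambda^C\ge\Lambda T_0$, split the independent models into batches of size $T_0$ and discard the remainder. Optimizing each batch separately can only lower the loss, so (7) still holds. Some realization is at least its expectation. ∎

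## Appendix B

### B.1 Heavy tails and operator norm

**Proof of Corollary 4.1.** By Theorem 3.6, it suffices to evaluate $D(R)$ for $R\sim\log m$. If $\beta\le1$, then $D(R)\ge\sum_{j>2R+1}\lambda_j\to1$.

If $\beta>1$, put the unnormalized water level in (2) at $x^{-\beta}$. Then
$$R=\frac\beta2\sum_{j\le x}\log\frac xj\sim\frac{\beta x}2,\qquad\sum_{j\le n}\min(j^{-\beta},x^{-\beta})\sim\frac\beta{\beta-1}\,x^{1-\beta}.$$
Divide by $\sum_{j\le n}j^{-\beta}\to\zeta(\beta)$. ∎

**Proof of Corollary 4.2.** By monotonicity and $m^*\le n$, we may assume $1/(2e\varepsilon^2)\le\Lambda$.

For the upper bound, let $F$ hold the left singular vectors with $\lambda_j>\varepsilon^4$. There are at most $\varepsilon^{-4}=O(\Lambda^2)$ of them. Put $\theta=\varepsilon^2-\varepsilon^4$ and $M=\operatorname{diag}(\min\{1,\theta/\lambda_j\})$. Since $\log_+x\le x/e$,
$$-\tfrac12\log\det M\le\frac1{2e\theta}=\frac1{2e\varepsilon^2}+O(1).$$
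Apply Theorem 3.5(a) with $m=\lceil\Lambda^Ce^{1/(2e\varepsilon^2)}\rceil$, or take $U=\mathbb R^n$ if this exceeds $n$. The retained components contribute at most $\theta$ to the squared operator norm of the residual. The others contribute at most $\varepsilon^4$.

For the lower bound, let $U$ attain $m^*$. Put $r=\lfloor1/(e\varepsilon^2)\rfloor$ and $K=\lceil C_1m^*r^2\Lambda^2\rceil$. If $K>n$, then $\log m^*\ge\Lambda-O(\log\Lambda)$ and we are done. Otherwise Theorem 3.5(b), with $T=K+1$, supplies an $n\times r$ frame $F$ with $\det M_U(\pi F)\ge(C_1Kr^3)^{-2}$ for all $\pi$.

Apply the defining property of $U$ to $W=[F/\sqrt r,\ 0]$. Some $\pi$ has $M_U(\pi F)\preceq r\varepsilon^2I\preceq I/e$. Thus $r/2\le\log(C_1Kr^3)=\log m^*+O(\log\Lambda)$. ∎

### B.2 Independent random models

**Proof of Theorem 4.3.** Again we may assume that $n$ is large. Here $D$ is convex and nonincreasing, with values in $[0,1]$. It is therefore $(2/\Lambda)$-Lipschitz on $[\Lambda/2,\infty)$. The lower bound follows from (7) with $K=n$.

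For the upper bound, let $r=\min\{\operatorname{rank}W_t,\lceil\Lambda^2\rceil\}$, and take optimal rates $R_j$ for $R=\Lambda-7\log\Lambda$. Put $D_0=\sum_{j\le r}\lambda_je^{-2R_j}$. Then
$$D_0+\sum_{j>r}\lambda_j\le D(R)+2R\lambda_{r+1}\le D(R)+2/\Lambda.\tag{8}$$

Let $S=\operatorname{diag}(\sqrt{\lambda_1},\dots,\sqrt{\lambda_r})$ and $g\sim N(0,S^2)$, so that $\mathbb E|g|^4\le3$. Apply Lemma 3.2 to $g\mathbf 1_{|g|\le\Lambda}/\Lambda$, with $M=\operatorname{diag}(e^{-2R_j})$ and $\delta=\Lambda^{-3}$. Rescale the codebook, use the codeword $0$ when $|g|>\Lambda$, and replace codewords by cell means. This gives a quantizer $y$ with $k\le Cn/\Lambda^4$ cells and
$$\mathbb E|g-y(g)|^2\le D_0+C/\Lambda,\qquad\mathbb E|y(g)|^4\le3.$$

Take two independent samples $g_1,\dots,g_n$ and $g'_1,\dots,g'_n$. Let $U$ be the column space of the matrix with rows $y(g'_i)$, so $\dim U\le r\le m$. Match the two samples within cells as far as possible, and match the leftover points arbitrarily.

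If the cells have probabilities $p_c$, the expected number of leftover pairs is at most
$$\sum_c\sqrt{np_c}\le\sqrt{nk}\le Cn/\Lambda^2.$$
By Cauchy–Schwarz and the fourth-moment bounds, their expected total squared error is at most $Cn/\Lambda$. Write the first sample as the rows of $ZS$, with $Z$ a standard Gaussian $n\times r$ matrix. We can then fix $U$ so that
$$\mathbb E\min_\pi\|(I-P_U)\pi ZS/\sqrt n\|^2\le D_0+C/\Lambda.$$

The frame $F=Z(Z^\top Z)^{-1/2}$ is Haar, and
$$\mathbb E\|FS-ZS/\sqrt n\|^2\le\mathbb E\|I-Z^\top Z/n\|^2=r(r+1)/n.$$
The same bound therefore holds for $FS$, with a larger $C$. The remaining singular components add at most $\sum_{j>r}\lambda_j$. Use this $U$ and zero offset for every model. By (8), $\mathbb E\mathcal L_m\le D(R)+C/\Lambda$, and the Lipschitz bound finishes the proof. ∎

## Appendix C

### C.1 Related Work

Kaushik et al. (2025) prove agreement of weight subspaces under a spectral-selection assumption, for networks trained on a common distribution. They do not optimize over relabellings. Permutation alignment has mostly been studied for merging networks (Entezari et al., 2022; Ainsworth et al., 2023). The closest result to Theorem 4.3 is the matching rate $n^{-2/d}$ of Ferbach et al. (2024) for two samples of $d$-dimensional neurons, which holds up to distribution-dependent constants. Theorem 4.3 concerns subspaces fitted to many models and gives the limiting value uniformly over spectra and ranks.

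Projection onto step functions is the operation behind model folding (Wang et al., 2025), which Saukh et al. (2026) compare with pruning. Theorem 3.6 bounds its error in terms of the spectrum and compares it with every shared subspace.

Weak regularity (Frieze and Kannan, 1999; Conlon and Fox, 2012) and covariance loss (Jain et al., 2022; Boedihardjo et al., 2023) also have errors governed by the logarithm of the number of parts. Their lower bounds concern partitions. A general $m$-dimensional subspace admits matrices with $n$ distinct rows, so those bounds do not apply to it. To our knowledge, Theorems 3.5(b) and 3.6(b) are the first such bounds for subspaces modulo permutations.

Several ingredients come from elsewhere. That Gaussian codebooks work for arbitrary sources is classical (Lapidoth, 1997). Harbuzova et al. (2026) rescale a Gaussian codebook for each source vector and obtain a quadratic-form distortion, and Lemma 3.2 is a nonasymptotic argument of that kind. The power-law evaluation in Corollary 4.1 is familiar from Gaussian functional quantization (Luschgy and Pagès, 2004). Property (S) is due to Jones and Carlsson (2019). The vertex rounding is the Shapley–Folkman argument, and the sampling of heads is Maurey's. Lemma 3.4 uses a determinant potential in the style of the elliptical potential lemma, and the union bound that follows it is a sample-compression argument (Littlestone and Warmuth, 1986).

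### C.2 Limitations and Future Work

The results are asymptotic. Their polylogarithmic factors are not optimized and exceed practical widths, so a finite-width baseline should be simulated. The worst case ranges over all weights with a given spectrum, and training may select easier collections.

We treat square matrices and permutation symmetry only. Rescalings and the linear symmetries of attention are not covered. Spatial kernel modes and adapters on a frozen backbone do not admit these relabellings. Kaushik et al. describe no permutation step in their experiments, so Theorem 4.3 is not an explanation of their plots.

Finally, we prove that good relabellings exist but make no claim about the cost of computing them. An efficient algorithm that attains Theorem 3.6(a) with small overhead would make the staircase subspace practical.
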